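# Learning Curves of Temporal Difference Learning with Arbitrary Experience Replay

Claude

*Autonomous unpublished manuscript*

## Abstract

Reinforcement learning agents usually train on each episode several times. The mean field learning curve of Bordelon, Masset, Kuo and Pehlevan for temporal difference (TD) learning describes an agent that uses each episode once, and it rests on a Gaussian ansatz and a large batch limit. We give closed equations for the learning curve of linear TD(λ) under any replay schedule chosen independently of the data, at any batch size and episode length. We prove that the loss of a single run follows these equations with root mean square error $O(\sqrt{\kappa/N})$, where $N$ is the number of features and $\kappa$ bounds the fourth moments of their one-dimensional projections. This rate is optimal. It requires neither Gaussian features nor concentration of quadratic forms, and under stability conditions it holds uniformly in time. The online curve follows as a special case. We also exhibit two Markov chains with the same feature covariances and the same online learning curve that behave differently once episodes are reused.

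## 1 Introduction

Temporal difference learning [2] is the standard way to estimate the value of a policy from experience. Because experience is costly, practical agents store episodes and replay them [3, 4]. A theory of learning curves should therefore predict how the loss depends on the pattern of reuse.

Bordelon et al. [1, Proposition 3.1] obtained a deterministic recursion for the value error of online TD(0). They used a saddle point calculation with Gaussian features, bounded episode length, and batch size proportional to the dimension. They left replay, unit batch size and TD(λ) for future work, and did not attempt to prove the Gaussian ansatz.

Replay changes the nature of the problem. Online, the weights are independent of the next batch, so their first two moments obey an exact linear recursion. With replay, the weights depend on the episodes that are about to update them, and this recursion is lost.

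We make the following contributions.

- We give the learning curve for an arbitrary replay schedule, with a non-asymptotic error bound of optimal order (§3.1). The bound covers feature distributions for which Gaussian equivalence is false.
- We bound the further error made by keeping only feature covariances. Without replay, this recovers the curve of [1] (§3.2).
- We prove bounds that are uniform in time, so the theory also predicts plateaus (§3.1 and §4).
- We show that replay can break Gaussian equivalence for a chain on which it holds online (§5).

## 2 Problem Setup and Related Works

### 2.1 Problem Setup

A fixed policy generates i.i.d. episodes $\mu=1,\dots,P$. An episode consists of features $\psi(1),\dots,\psi(T+1)\in\mathbb R^N$ and rewards $r(1),\dots,r(T)$, with arbitrary dependence among them. With traces $z(t)=\sum_{t'\le t}(\gamma\lambda)^{t-t'}\psi(t')$, the update is

$$
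w_{n+1}=w_n+\sum_\mu \frac{c^\mu_n}{T}\sum_{t=1}^T\Delta^\mu_n(t)z^\mu(t),\qquad 
\Delta^\mu_n(t)=r^\mu(t)+\gamma w_n\cdot\psi^\mu(t+1)-w_n\cdot\psi^\mu(t).
$$

The initial weights and the *schedule* $c^\mu_n\ge0$ are deterministic. If the schedule is drawn independently of the episodes, we condition on it. The learning rate is $\eta_n=\sum_\mu c^\mu_n$. For example, a batch of size $B$ gives weight $\eta_n/B$ to each of its members. Online learning, offline learning, sliding buffers and several epochs per batch are all schedules.

Let $w_{TD}$ be a fixed point of the expected update on a fresh episode, and let $\Delta_*(t)$ be the TD error at $w_{TD}$. Put $v_n=(w_n-w_{TD},1)\in\mathbb R^{N+1}$. Encode an episode by two $(N+1)\times T$ matrices with columns

$$
U_t=T^{-1/2}\big(z(t),\,0\big),\qquad V_t=T^{-1/2}\big(\psi(t)-\gamma\psi(t+1),\,-\Delta_*(t)\big).
$$

Then

$$
v_{n+1}=\Big(I-\sum_\mu c_n^\mu U_\mu V_\mu^\top\Big)v_n,\qquad \mathbb E\,UV^\top=\operatorname{diag}(A,0),\tag{1}
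$$

where the second identity defines the $N\times N$ matrix $A$.

We study $L_n=v_n^\top Wv_n$ for symmetric $W$. Let $\Sigma(t,t')=\mathbb E\,\psi(t)\psi(t')^\top$ and $\bar\Sigma=T^{-1}\sum_t\Sigma(t,t)$. The value error of [1] corresponds to $W=\operatorname{diag}(\bar\Sigma,0)$. Other choices give linear statistics of $w_n$, or the error against a value function outside the span of the features.

**Question: *Is there a closed deterministic description of $L_n$ when episodes are reused and the features are far from Gaussian?***

Throughout, $\|\cdot\|$ is the operator norm and $|\cdot|$ is the Euclidean norm.

**Moment Assumption.** For some $\kappa\in[1,N]$, both $Z\in\{U,V\}$ and every unit vector $u$,

$$
\|Z\|_F^2\le N\ \text{ a.s.},\qquad \mathbb E|Z^\top u|^2\le1,\qquad \mathbb E|Z^\top u|^4\le\kappa .
$$

Constant factors can be absorbed by dividing $U,V$ by $\sqrt C$ and multiplying the schedule by $C$. The first two conditions imply the third with $\kappa=N$. They imply it with $\kappa=o(N)$ if the variables $|Z^\top u|^2$ are uniformly integrable. Unbounded features are treated in §3.2.

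### 2.2 Related Works

Most of the theory of TD learning gives convergence results or upper bounds [5, 6], as does the analysis of replay in [7]. Hu and Syed [8] give exact moment formulas for i.i.d. and Markov data in fixed dimension. An exact online moment recursion also appears in [1, Appendix D]. Brellmann et al. [9] compute the high-dimensional error of least-squares TD with random features, which concerns a fixed point and not the dynamics.

In supervised learning, rigorous mean field theories with data reuse cover gradient flow [10], proportional batches [11], least-squares SGD [12], and recently all sublinear batch sizes [13] (see also [14]). Several of these allow nonlinear models, which we do not. They work on bounded time intervals and assume Gaussian data, independent coordinates, or a quasi-random design. Deterministic equivalents for data with dependent coordinates typically assume that quadratic forms concentrate [15, 16]. That assumption is restrictive for trajectories. It can fail simply because an agent sometimes stays in the same state, or because episodes end at a random time.

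Our equations have the form of the coherent potential approximation [17] with its vertex correction [18]. Neu and Speicher [19] connected that approximation to free probability and noncrossing partitions. We borrow from Nelson and Nguyen [20] the idea of bounding moments with two edge-disjoint spanning trees. Here we use it to control the error of the approximation for time-ordered products of any length.

## 3 Theoretical Results for TD Learning with Replay

### 3.1 Computation of Learning Curves

We use block matrices indexed by iterations $j,k\in\{0,\dots,n\}$. Let $S_{jk}=I$ for $j>k$ and $S_{jk}=0$ otherwise. Let $C_\mu=\operatorname{diag}(c^\mu_jI_T)_j$, and let $\mathbf v_0$ be the stack of $n+1$ copies of $v_0$. A generic episode $(U,V)$ acts block by block, and $\mathbb E$ below averages over this one episode.

The response $R$, memory kernel $K$, mean $m$ and second moment $M$ are defined by

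$$
H_\mu=U\Theta_\mu V^\top,\qquad \Theta_\mu=C_\mu\big(I+V^\top RU\,C_\mu\big)^{-1},\qquad K=\sum_\mu\mathbb EH_\mu,\tag{2}
$$

$$
R=(I+SK)^{-1}S,\qquad m=(I+SK)^{-1}\mathbf v_0,\tag{3}
$$

$$
M=mm^\top+R\Big(\sum_\mu\mathbb E\big[H_\mu MH_\mu^\top\big]\Big)R^\top,\qquad \mathcal L_n=\operatorname{Tr}WM_{nn}.\tag{4}
$$

There is exactly one solution with $R$ strictly block lower triangular, and it is found by forward recursion. Row $j$ of $R$ uses the rows of $K$ before $j$. Row $j$ of $K$ uses the rows of $R$ up to $j$. The block $M_{jk}$ uses only blocks $M_{j'k'}$ with $j'<j$ and $k'<k$.

To state the error bound, define the *load* of an episode and the elapsed learning time between steps $k$ and $n$:

$$
\ell_\mu(k)=N\sum_{j=k}^{n-1}c_j^\mu,\qquad \ell_\mu=\ell_\mu(0),\qquad \tau_k=\sum_{j=k}^{n-1}\eta_j=\frac1N\sum_\mu\ell_\mu(k).
$$

Write $\varphi(x)=e^x-1-x$.

**Proposition 1.** *Let the Moment Assumption hold and let $\|W\|\le1$.*

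*(a) For every schedule and all $N,T,n$,*

$$
\mathbb E(L_n-\mathcal L_n)^2\le 6\,e^{\Lambda}|v_0|^4\,\frac\kappa N,\qquad \Lambda=\frac1N\sum_\mu\big(e^{8\ell_\mu}-1\big).
$$

*(b) Suppose that, for some $a\in(0,1]$ and all $j$, we have $\|I-\eta_jA\|\le1-a\eta_j$ and $a\eta_j\le\frac12$. Then*

$$
\mathbb E(L_n-\mathcal L_n)^2\le 33\,e^{\Xi}|v_0|^4\,\frac\kappa N,\qquad \Xi=\max_{0\le k\le n}\Big\{\frac1N\sum_\mu\varphi\big(16\ell_\mu(k)\big)-\frac{a\tau_k}2\Big\}.
$$

*If every load is at most $a/512$, then $\Xi=0$, however large $n$ and $P$ are.*

*(c) For every $\kappa\in[1,N]$ there is an instance with $|v_0|^2=2$ and $\Lambda=e^4-1$ in which the value error has variance at least $(\kappa-1)/(16N)$. Hence, for $\kappa\geq2$, no deterministic curve improves on the order $\kappa/N$.*

*Proof.* Appendix A contains the complete argument. We expand $L_n$ in products of episodes and group the terms by which factors come from the same episode. The noncrossing patterns sum to (2)–(4). A spanning tree estimate gains a factor $\sqrt{\kappa/N}$ on each crossing pattern, and a factor $\kappa/N$ on each term of the variance. Time ordering makes these errors summable, whatever the number of steps. ∎

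*Remark 1.* Batch size enters the bounds only through the loads. An episode used $k$ times has load $k\eta N/B$. Part (a) therefore covers $B\propto N$ with $\eta=O(1)$ for $O(1)$ steps, as in [1]. It equally covers $B=1$ with $\eta=O(1/N)$ for $O(N)$ steps, and every scaling in between. The constants do not depend on $T$, and (a) places no condition on the rank of $A$.

*Remark 2.* Uniform sampling from a buffer produces random loads. Appendix A.5 shows that $\Lambda$ is then bounded in probability for an offline dataset over bounded learning time. It also shows that $\Xi$ is bounded in probability, uniformly in time, for a sliding buffer with $\eta N/a$ below a constant.

*Remark 3.* The inverse in (2) accounts for the effect of an episode's earlier updates on its own later TD errors. The matrix $V^\top RU$ stays random inside the expectation. This is why no concentration hypothesis is needed.

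### 3.2 Gaussian Approximation

The *Gaussian equations* are obtained from (2)–(4) by replacing $V^\top RU$ and $V^\top MV$ with their expectations. They involve only second moments of the episode. Denote their prediction by $\mathcal L_n^G$, and set

$$
\delta=\frac1N\sup_{\|D\|\le1,\ Z,Z'\in\{U,V\}}\Big(\mathbb E\big\|Z^\top DZ'-\mathbb EZ^\top DZ'\big\|_F^2\Big)^{1/2}.
$$

**Proposition 2.** *Weaken the first condition of the Moment Assumption to $\mathbb E\|Z\|_F^2\le N$. Let $\pi_0$ be the probability that $\max(\|U\|_F^2,\|V\|_F^2)>N$. There is an event $\mathcal G$ of probability at least $1-P\pi_0$ such that, for every schedule and $\|W\|\le1$,*

$$
\mathbb E\big[(L_n-\mathcal L_n^G)^2\,\mathbf 1_{\mathcal G}\big]\le12\,e^\Lambda|v_0|^4\,\kappa\,\big(N^{-1}+\delta^2+\pi_0\big).
$$

The proof is in Appendix B. Consider Gaussian features with $T$ and $\|\Sigma(t,t')\|$ bounded, rewards $r=w_R\cdot\psi$, and $|w_R|,|w_{TD}|$ bounded. After rescaling, $\kappa=O(1)$, $\delta=O(N^{-1/2})$, and $\pi_0$ is exponentially small in $N$.

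Now take $\lambda=0$ and fresh batches of size $B$. Each $C_\mu$ has one nonzero block and $R$ is strictly triangular, so $\Theta_\mu=C_\mu$. The upper $N\times N$ corner $M_n$ of $M_{nn}$ then obeys

$$
M_{n+1}=(I-\eta A)M_n(I-\eta A)^\top+\frac{\eta^2}{BT^2}\sum_{t,t'}Q_n(t,t')\Sigma(t,t'),
$$

where $Q_n=T\,\mathbb E[V^\top M_{nn}V]$ is the correlation of TD errors. This is the recursion of [1, Proposition 3.1], with one correction. That paper multiplies $M_n$ by $N$, which makes the coefficient $\eta^2/(\alpha T^2)$ with $\alpha=B/N$. Its statement prints $\alpha^2$, while its direct moment calculation (Appendix B.6 there) agrees with ours.

## 4 Learning Plateaus under Replay

For small loads, Proposition 1(b) already determines the plateau. The restriction on loads can be removed when training proceeds in *rounds*, each of which applies the same finite schedule to fresh episodes. Online learning and training for several epochs per batch have this form.

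Define a linear map $\mathcal F$ on symmetric matrices by letting $v_0^\top\mathcal F(W)v_0$ be the prediction (4) after one round. Let $E_0=\operatorname{diag}(0,\dots,0,1)$, which represents a constant loss, and put $\|W\|_\circ=\min_t\|W-tE_0\|$. Set

$$
\Upsilon=\sum_{i\ge0}\max_{\|W\|\le1}\|\mathcal F^i(W)\|_\circ,\qquad \Omega=\sup_{i\ge0}v_0^\top\mathcal F^i(I)v_0 .
$$

Both depend only on the deterministic equations. The sum $\Upsilon$ measures how long the predicted curve remembers its initial condition.

**Proposition 3.** *Under the Moment Assumption, let $\vartheta^2=6e^\Lambda\kappa/N$, with $\Lambda$ computed for one round. If $\vartheta\Upsilon\le\frac12$ and $\|W\|\le1$, the loss $L^{(i)}$ after $i$ rounds satisfies*

$$
\sup_{i\ge0}\big\|L^{(i)}-v_0^\top\mathcal F^i(W)v_0\big\|_{L^2}\le2\vartheta\Upsilon\Omega .
$$

*The same holds for the Gaussian equations with $\vartheta^2=12e^\Lambda\kappa(N^{-1}+\delta^2)$.*

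The proof is in Appendix C.

## 5 Replay Can Break Gaussian Equivalence

Take $T=1$, a uniform initial state $s\in\{\pm1\}^N$, features $\psi(s)=s$, and reward $w_R\cdot s$ with $|w_R|$ fixed. Fix $\gamma,\rho\in(0,1)$ and compare two chains.

- In the *local chain*, each coordinate is independently kept with probability $\rho$ and otherwise resampled.
- In the *jump chain*, the whole state is kept with probability $\rho$ and otherwise resampled.

The chains have the same $\Sigma(t,t')$ and the same value function, with $w_{TD}=w_R/a$ and $a=1-\gamma\rho$. Both have $\kappa=O(1)$. Use batches of size $B=\alpha N$ and write

$$
y=1-\eta a,\quad x=\frac{\eta a}{\alpha},\quad \nu=\frac{\eta^2}{\alpha},\quad d=1-2\gamma\rho+\gamma^2,\quad \sigma^2=\gamma^2(1-\rho^2)|w_{TD}|^2 .
$$

The calculations below are in Appendix D. Online, the two chains have the same predicted value error at every step. It has plateau $\nu\sigma^2/(1-y^2-\nu d)$ when the denominator is positive.

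Now use each batch for two consecutive steps. Put $g=y^2+\nu a^2$ and $\chi=g^2+\nu d\,[(2y-x)^2+\nu d]$. For the local chain, whenever $\chi<1$, the predicted mean weights converge to $w_{TD}$. At late times the value error is within $O(N^{-1/2})$, in $L^2$, of

$$
\mathcal L_\infty=\frac{\nu\sigma^2\,[(1+y-x)^2+\nu d]}{1-\chi}.\tag{5}
$$

As $\eta\to0$, this is twice the online plateau.

For the jump chain and small fixed $\eta$, the predicted mean weights at the ends of rounds converge instead to

$$
\frac{1-g}{1-g-\nu\zeta}\,w_{TD},\qquad \zeta=\gamma^2(1-\rho)\Big(\rho+\frac1N\Big).\tag{6}
$$

By Proposition 1(b), the overlap $w_n\cdot w_{TD}$ follows its prediction within $O(N^{-1/2})$ at all times. Thus replay inflates the learned values by a factor that persists as $N\to\infty$. Dependent samples are known to bias constant step size methods [21]. Here the bias separates two chains with identical covariances, so no theory based on $\Sigma(t,t')$ alone can predict it.

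## 6 Discussion

Equations (2)–(4) extend the online theory of [1] to arbitrary reuse of episodes, with an error of optimal order. They remain accurate where the Gaussian description fails.

Several limitations remain. The constants are crude, especially their dependence on the loads. For overlapping buffers, our uniform bound needs a contracting mean update and small loads, and for a fixed dataset the bound grows with training time. Tabular features have $\kappa\asymp N$, where the bound is uninformative. Finally, the schedule cannot depend on the data, which excludes prioritized replay, and both the policy and the features are fixed.

# Appendix

## A Derivation of Learning Curves

Both $L_n$ and $\mathcal L_n$ are quadratic forms in $v_0$, so for the upper bounds we normalize $|v_0|=1$. Put $\varepsilon=\sqrt{\kappa/N}$, so that $N^{-1}\le\varepsilon^2\le\varepsilon\le1$. Let $h_\mu=U_\mu V_\mu^\top/N$ and $\bar h=\mathbb Eh_\mu$. Cauchy–Schwarz gives $\|\bar h\|\le1/N$.

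### A.1 Moments of Products of Episodes

A *letter* is a matrix $h_\mu$ or $h_\mu^\top$. A *word* is a scalar

$$
\omega=u^\top D_0\,h^{(1)}D_1\cdots h^{(p)}D_p\,u',
$$

where the $h^{(i)}$ are letters and $u,u',D_i$ are deterministic with norm at most one. A word is *crossing* if its episodes contain a subsequence $\mu,\mu',\mu,\mu'$ with $\mu\ne\mu'$. A product of two words is again a word.

We use the theorem of Nash-Williams and Tutte [22, 23]: a finite multigraph has two edge-disjoint spanning trees if and only if every partition of its vertices into $r$ parts has at least $2(r-1)$ edges between different parts.

**Lemma 1.** *Let $b$ be the total number of distinct episodes involved.*

1. *Every word satisfies $|\mathbb E\omega|\le N^{-b}$.*
2. *A crossing word satisfies $|\mathbb E\omega|\le\varepsilon N^{-b}$.*
3. *If $\omega$ and $\omega'$ share an episode, then $|\mathbb E\,\omega\omega'|\le\varepsilon^2N^{-b}$.*

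*Proof.* **The graph.** Take one vertex for each episode, and a root. Each $D_i$ gives an edge joining the episodes on its two sides, with the root standing at the ends of a word. For part 3, both words use the same root. Give the edge $e$ of $D_i$ the weight $o_e=\|F^\top D_iF'\|_F\le1$. Here $F,F'$ are the adjacent factors, each of the form $U_\mu/\sqrt N$, $V_\mu/\sqrt N$, $u$ or $u'$. Then $|\omega|\le\prod_eo_e$.

**Tree estimates.** For fixed $F$ with $\|F\|_F\le1$ and $Z\in\{U,V\}$, apply the Moment Assumption to each column of $F$. With Minkowski's inequality this gives

$$
\mathbb E\|Z^\top F/\sqrt N\|_F^2\le\frac1N,\qquad \mathbb E\|Z^\top F/\sqrt N\|_F^4\le\frac{\varepsilon^2}N .
$$

Let $\mathsf T$ be a spanning tree and let $f\notin\mathsf T$ be an edge that is not a loop. We claim

$$
\mathbb E\prod_{e\in\mathsf T}o_e^2\le N^{-b},\qquad \mathbb E\,o_f^2\prod_{e\in\mathsf T}o_e^2\le\varepsilon^2N^{-b}.\tag{7}
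$$

Integrate out non-root leaves one at a time. Each gives a factor $1/N$. For the second bound, consider the first time an endpoint of $f$ is integrated out. That episode appears only in $o_f$ and in one remaining tree edge, so Cauchy–Schwarz gives $\varepsilon^2/N$ at that step.

**Closed runs.** Call a nonempty run of consecutive letters *closed* if its episodes occur nowhere else. For a set $\mathcal S$ of episodes, the number of edges leaving $\mathcal S$ is twice the number of maximal runs of letters from $\mathcal S$. If there is only one such run, it is closed.

**Parts 1 and 2.** We use induction on $p$, the case $p=0$ being trivial. Suppose that some closed run is shorter than the word, and that it has $b'$ episodes. It is independent of the other letters. By induction, its expectation is a matrix of norm at most $N^{-b'}$, or $\varepsilon N^{-b'}$ if the run is crossing. Absorb this matrix into the neighboring $D_i$ and apply induction to the remaining word. Any crossing lies entirely inside or entirely outside the run, so both claims follow.

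Suppose there is no such run. If $b=1$, Cauchy–Schwarz on the two root edges gives $1/N$.

If $b\ge2$, delete an edge $f$ joining two different episodes. In the original graph, every nonempty proper vertex set has at least four leaving edges, with two exceptions: the root alone, and the set of all episodes. Each of these has two. The partition into these two sets keeps both its edges after the deletion. Any other partition into $r\ge2$ parts has at most one exceptional part. It therefore has at least $(4(r-1)+2)/2=2r-1$ edges between parts, and at least $2r-2$ after the deletion.

Hence there are edge-disjoint spanning trees $\mathsf T_1,\mathsf T_2$ that avoid $f$. By Cauchy–Schwarz and (7),

$$
|\mathbb E\omega|\le\mathbb E\Big[o_f\prod_{\mathsf T_1}o_e\prod_{\mathsf T_2}o_e\Big]\le\varepsilon N^{-b}.
$$

**Part 3.** Using part 1, repeatedly integrate out any run within one word whose episodes occur nowhere else in either word. Shared episodes survive this process. When it ends, every nonempty proper vertex set has at least four leaving edges. A partition into $r\geq2$ parts thus has at least $2r$ edges between parts.

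Delete two root edges $f_1,f_2$. Two edge-disjoint spanning trees remain. Apply Cauchy–Schwarz to $\mathsf T_1\cup\{f_1\}$ and $\mathsf T_2\cup\{f_2\}$, and use the second bound in (7) for each. ∎

Let $\tilde\omega$ be the word obtained by subtracting from each letter its expectation.

**Lemma 2.** *If some episode occurs exactly once, then $\mathbb E\tilde\omega=0$. Otherwise $|\mathbb E\tilde\omega-\mathbb E\omega|\le(2^p-1)N^{-b-1}$.*

*Proof.* The first claim follows from independence. For the second, expand the $p$ differences. Consider a term in which $j\ge1$ letters are replaced by their means and $i$ episodes disappear. Every episode occurs at least twice, so $j\ge\max(1,2i)\ge i+1$. Lemma 1 bounds the term by $N^{-j}N^{-(b-i)}\le N^{-b-1}$. ∎

### A.2 Summing the Noncrossing Terms

A *diagram* $\mathfrak d$ on $q$ strands is a collection of *blocks* $(\mu,\beta)$. Here $\mu$ is an episode index, and the sets $\beta\subset\{1,\dots,q\}\times\{0,\dots,n-1\}$ are nonempty and pairwise disjoint. Write $b$ for the number of blocks and $p$ for their total size. The weight of the diagram is

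$$
c(\mathfrak d)=\prod_{(\mu,\beta)\in\mathfrak d}\ \prod_{(i,j)\in\beta}(-Nc_j^\mu).
$$

A diagram is *proper* if its blocks have distinct indices.

For $q=2$, give each block its own independent episode, even if indices repeat. Put that episode's letter $h$ at each position of the block. Multiply along strand $i$, with later times on the left, to obtain a matrix $X_i$. The diagram then defines the scalar $v_0^\top X_1^\top WX_2v_0$. We use two versions of it.

- In the *bare* version $\omega^0(\mathfrak d)$, an unoccupied position carries $I$.
- In the *dressed* version $\omega(\mathfrak d)$, an unoccupied position at time $j$ carries $G_j=I-\eta_jN\bar h$.

A diagram is *noncrossing* if its word is.

**Lemma 3.** *With sums over two-strand diagrams, proper or not,*

$$
\mathcal L_n=\sum_{\text{noncrossing}}c(\mathfrak d)\,\mathbb E\omega^0(\mathfrak d)=\sum_{\substack{\text{noncrossing}\\ \text{no singleton blocks}}}c(\mathfrak d)\,\mathbb E\omega(\mathfrak d).
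$$

*Proof.* For $j>k$, let $R'_{jk}$ be the weighted sum of expected bare products over noncrossing one-strand diagrams with times strictly between $k$ and $j$. Set $R'_{jk}=0$ for $j\le k$. Define $H'_\mu$ and $K'$ from $R'$ by (2).

A noncrossing diagram is a sequence of outermost blocks, with an arbitrary noncrossing diagram in each gap of each block. Take a block with index $\mu$ and times $t_1<\dots<t_r$. Summing over the contents of its gaps gives

$$
(-1)^r\,U\,c^\mu_{t_r}(V^\top R'_{t_rt_{r-1}}U)\,c^\mu_{t_{r-1}}\cdots(V^\top R'_{t_2t_1}U)\,c^\mu_{t_1}V^\top .
$$

The sum over $r$ and the interior times is the finite Neumann series for the $(t_r,t_1)$ block of $-H'_\mu$. Different outermost blocks are independent, so

$$
R'=S-SK'S+SK'SK'S-\cdots=(I+SK')^{-1}S .
$$

By uniqueness, $R'=R$. The same decomposition shows that the one-strand sum over times before $j$, applied to $v_0$, equals $m_j$.

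Let $M'_{jk}$ be the weighted sum of $\mathbb E[X_2v_0v_0^\top X_1^\top]$ over noncrossing diagrams whose second strand stops before $j$ and whose first stops before $k$. Diagrams in which no block meets both strands contribute $m_jm_k^\top$. In any other diagram, the blocks meeting both strands are nested. Select the innermost one, which is the latest in time, and let its index be $\mu$. The rest of the diagram splits into independent pieces.

- After this block, each strand carries its own one-strand diagram. These sum to $R$ and $R^\top$.
- The block and its gaps within each strand sum to $-H_\mu$ and $-H_\mu^\top$, built from the same episode.
- Before the block there is an arbitrary noncrossing two-strand diagram. These sum to $M'$.

Thus $M'$ solves (4), which proves the first identity.

A singleton block never creates a crossing, and it can be inserted at any unoccupied position. Summing over its index at time $j$ gives $-\eta_jN\bar h$. This turns $I$ into $G_j$ and proves the second identity. ∎

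### A.3 Bias and Variance

Step $j$ of (1) is the matrix $G_j-\sum_\mu Nc_j^\mu(h_\mu-\bar h)$. Expanding gives the exact identity

$$
L_n=\sum_{\text{proper}}c(\mathfrak d)\,\tilde\omega(\mathfrak d),\tag{8}
$$

where the block with index $\mu$ now carries episode $\mu$.

Let $\Gamma(\mathfrak d)$ be the product of the norms of the deterministic matrices $D_i$ in the dressed word. For four strands, use the product of the two words on strands $1,2$ and $3,4$. Define $|\mathfrak d|_\theta=\theta^pN^{-b}|c(\mathfrak d)|$. All sums below run over nonempty diagrams without singleton blocks.

**Bias.** Compare the expectation of (8) with Lemma 3. The empty diagram cancels, and diagrams with a singleton have mean zero in (8). Lemmas 1 and 2 bound the remaining terms.

- A proper crossing diagram has $|\mathbb E\tilde\omega|\le\Gamma\,2^p\varepsilon N^{-b}$.
- A proper noncrossing diagram has $|\mathbb E\tilde\omega-\mathbb E\omega|\le\Gamma\,2^pN^{-b-1}$.
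- An improper noncrossing diagram has $|\mathbb E\omega|\le\Gamma N^{-b}$.

Therefore

$$
|\mathbb EL_n-\mathcal L_n|\le\varepsilon\sum_{q=2}\Gamma\,|\mathfrak d|_2+\sum_{q=2,\ \text{improper}}\Gamma\,|\mathfrak d|_2 .\tag{9}
$$

**Variance.** Two terms of (8) are independent unless they share an index. Merging blocks with equal indices identifies such a pair with a proper four-strand diagram. If that diagram has a singleton, both $\mathbb E\,\tilde\omega\tilde\omega'$ and $\mathbb E\tilde\omega\,\mathbb E\tilde\omega'$ vanish. Otherwise Lemmas 1 and 2 give

$$
|\mathbb E\,\tilde\omega\tilde\omega'|\le\Gamma\,2^p\varepsilon^2N^{-b},\qquad |\mathbb E\tilde\omega\,\mathbb E\tilde\omega'|\le\Gamma\,2^pN^{-b-1}.
$$

The second bound holds because a shared index is counted in both factors. Hence

$$
\operatorname{Var}L_n\le2\varepsilon^2\sum_{q=4}\Gamma\,|\mathfrak d|_2 .\tag{10}
$$

**Counting.** Fix $\theta$, restrict to diagrams whose times are all at least $k$, and put $\Phi_k=N^{-1}\sum_\mu\varphi(4\theta\ell_\mu(k))$. The quantity $|\mathfrak d|_\theta$ is a product over blocks of the factors $N^{-1}\prod_{(i,j)\in\beta}\theta Nc_j^\mu$. For a fixed index $\mu$, the sum of these factors over all $\beta$ with $|\beta|\ge2$ is at most

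$$
\xi_\mu=\frac1N\sum_{r\ge2}\frac{(q\theta\ell_\mu(k))^r}{r!}=\frac{\varphi(q\theta\ell_\mu(k))}N .
$$

Drop the requirement that blocks be disjoint. The sum over diagrams is then at most $\exp(\sum_\mu\xi_\mu)$. An improper diagram contains two blocks with the same index, so the sum over improper diagrams is at most $\frac12\sum_\mu\xi_\mu^2\cdot\exp(\sum_\mu\xi_\mu)$.

For $x\ge0$ we have $\varphi(x)\le\varphi(2x)/4$ and $\varphi(x)^2\le\varphi(2x)$. It follows that

$$
\sum_{q=4}|\mathfrak d|_\theta\le e^{\Phi_k},\qquad \sum_{q=2}|\mathfrak d|_\theta\le e^{\Phi_k/4},\qquad \sum_{q=2,\ \text{improper}}|\mathfrak d|_\theta\le\frac{\Phi_k}{2N}e^{\Phi_k/4}\le\frac{e^{\Phi_k/2}}N .\tag{11}
$$

### A.4 Proof of Proposition 1

**(a)** Since $\|G_j\|\le1+\eta_j$, we have $\Gamma\le e^{q\tau_0}$. Use (9)–(11) with $\theta=2$ and $k=0$. The bias is at most $2\varepsilon e^{2\tau_0+\Phi_0/2}$, and the variance is at most $2\varepsilon^2e^{4\tau_0+\Phi_0}$. The claim follows from $\Lambda=\Phi_0+8\tau_0$. This argument does not use the block form of $\mathbb EUV^\top$.

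**(b)** Let $\Pi=I-E_0$. The last row of $U$ is zero, so $h_\mu=\Pi h_\mu$ and $\bar h=\Pi\bar h$. We may therefore insert $\Pi$ to the left of every letter in each $X_i$ before computing $\Gamma$. By (1), $\|G_j\|\le1$ and $\|G_j\Pi\|\le1-a\eta_j$, and $G_j$ commutes with $\Pi$.

Let $k$ be the earliest time in a diagram. On a strand occupied at time $k$, each later unoccupied time $j$ contributes at most $1-a\eta_j$. The missing factors, at occupied times, are each at least $\frac12$. All other strands contribute at most one. Thus $\Gamma\le2^pe^{-a\tau_k}$, which gives

$$
\Gamma\,|\mathfrak d|_2\le e^{-a\tau_k}|\mathfrak d|_4 .
$$

Group the diagrams by the integer $i=\lfloor a\tau_k\rfloor$. Let $k_i$ be the first time with $a\tau_{k_i}<i+1$. All times in group $i$ are at least $k_i$, and for $\theta=4$ we have $\Phi_{k_i}\le\Xi+(i+1)/2$. Applying (11) to each group yields

$$
|\mathbb EL_n-\mathcal L_n|\le2\varepsilon e^{\Xi/2}\sum_{i\ge0}e^{-i+(i+1)/4}\le4.9\,\varepsilon e^{\Xi/2},
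$$

$$
\operatorname{Var}L_n\le2\varepsilon^2e^{\Xi}\sum_{i\ge0}e^{-i+(i+1)/2}\le8.4\,\varepsilon^2e^{\Xi}.
$$

The bound follows since $4.9^2+8.4<33$. If all loads are at most $a/512$, then $\varphi(x)\le x^2$ on $[0,1]$ gives $\Phi_k\le256\,(a/512)\,\tau_k=a\tau_k/2$. Hence $\Xi=0$.

**(c)** Take $T=1$, $\gamma=0$, zero rewards, $w_{TD}=0$ and $w_0=(1,0,\dots,0)$. Let $\psi=\sqrt\kappa\,w_0$ with probability $1/\kappa$, and $\psi=0$ otherwise. The Moment Assumption holds. Make one step with $B=N$ and $\eta=\frac12$.

Put $Y=N^{-1}\sum_\mu|\psi^\mu|^2-1$, so that $L_1=(1-Y)^2/4$. We have $\mathbb EY=0$ and

$$
\mathbb EY^2=\frac{\kappa-1}N,\qquad \mathbb EY^3=\frac{(\kappa-1)(\kappa-2)}{N^2}\le\mathbb EY^2 .
$$

Thus $\operatorname{Cov}(L_1,Y)\le-\mathbb EY^2/4$, and Cauchy–Schwarz gives $\operatorname{Var}L_1\ge\mathbb EY^2/16$. ∎

### A.5 Uniform Sampling from a Buffer

Here the learning rate is constant, each step draws $B$ episodes uniformly with replacement, and expectations are over the schedule.

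**Offline data.** With $P$ episodes, the binomial generating function gives

$$
\mathbb E\Lambda\le\frac PN\Big[\exp\Big(\frac{nB}P\big(e^{8N\eta/B}-1\big)\Big)-1\Big].
$$

This is bounded when $n\eta$, $N\eta/B$ and $N/P$ are bounded.

**Sliding buffer.** Assume the contraction hypothesis of (b). Suppose the buffer always holds the latest $P_0=O(N)$ episodes, and one new episode enters at each step. Put $\bar\ell=N\eta$.

The number $Y_\mu$ of uses of episode $\mu$ is dominated by $\mathrm{Bin}(P_0B,1/P_0)$, so $\mathbb Ee^{Y_\mu/B}\le e^{e-1}$. For $32\bar\ell\le1$ we have $\varphi(16\ell_\mu)\le(32\bar\ell)^2e^{Y_\mu/2B}$, whose $L^2$ norm is $O(\bar\ell^2)$.

Let $\Phi'_k$ be the sum of $\varphi(16\ell_\mu)/N$ over the episodes present between steps $k$ and $n$. There are at most $P_0+N\tau_k/\bar\ell$ of them. The sum $\Phi_k'$ is monotone in $k$ and dominates the sum in the definition of $\Xi$. Occupancy counts of independent draws are negatively associated [24], so its terms have nonpositive covariances. If $\bar\ell/a$ is below a small absolute constant, then

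$$
\mathbb E\Phi'_k\le C+a\tau_k/8,\qquad \operatorname{Var}\Phi'_k\le C(1+a\tau_k).
$$

For each $i\ge0$, apply Chebyshev's inequality at the first $k$ with $a\tau_k\le2^i$. For $t>0$, a union bound gives

$$
\Pr\big(\Xi>C+t+1\big)\le\sum_{i\ge0}\frac{C(1+2^i)}{(t+2^i/8)^2}.
$$

The right side tends to zero as $t\to\infty$, uniformly in $n$, $N$ and $B$.

## B Proof of Proposition 2

Normalize $|v_0|=1$. Let $\mathcal E$ be the event that an episode has $\|U\|_F^2,\|V\|_F^2\le N$, and let $\mathcal G$ be the event that all $P$ episodes do. The truncated episodes $(U\mathbf 1_{\mathcal E},V\mathbf 1_{\mathcal E})$ satisfy the Moment Assumption and give the same trajectory on $\mathcal G$. The proof of Proposition 1(a) applies to them. It remains to compare their curve $\mathcal L_n^{\rm tr}$ with $\mathcal L_n^G$.

Evaluate a bare noncrossing word from the inside out. Suppose the gaps of a block of size $r$ have been reduced to deterministic matrices $D_i$, normalized to have norm at most one. The block contributes

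$$
N^{-1}\mathbb E\big[\mathbf 1_{\mathcal E}\,Z\,J_1\cdots J_{r-1}Z'^\top\big],\qquad J_i=Z_i^\top D_iZ_i'/N,\tag{12}
$$

where each of $Z,Z',Z_i,Z_i'$ is $U$ or $V$. Its Gaussian counterpart is

$$
N^{-1}\mathbb E\big[Z\,(\mathbb EJ_1)\cdots(\mathbb EJ_{r-1})Z'^\top\big].\tag{13}
$$

With rule (13), the decomposition in Lemma 3 sums to $\mathcal L_n^G$. Indeed, gaps within a strand give $\mathbb E[V^\top RU]$, which makes $\Theta_\mu$ deterministic. For the gap between the strands, filled by a deterministic matrix $W'$, we use

$$
\operatorname{Tr}\big(\mathbb E[U^\top W'U]\,\Theta_\mu\mathbb E[V^\top MV]\Theta_\mu^\top\big)=\operatorname{Tr}\big(W'\,\mathbb E\big[U\Theta_\mu\mathbb E[V^\top MV]\Theta_\mu^\top U^\top\big]\big).
$$

We have $\|J_i\|\le1$ on $\mathcal E$, and $\|\mathbb EJ_i\|\le1$. So (12) and (13) both have norm at most $1/N$. To pass from (12) to (13), replace the $J_i$ by their means one at a time, and then remove the indicator. For unit vectors, $\mathbb E|Z^\top u|^2|Z'^\top u'|^2\le\kappa$. By Cauchy–Schwarz, the total change has norm at most

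$$
\frac{\sqrt\kappa\,\big((r-1)\delta+\sqrt{\pi_0}\big)}N\le\frac{r\delta'}N,\qquad \delta'=\sqrt\kappa\,\max(\delta,\sqrt{\pi_0}).
$$

Changing one block at a time, the value of a diagram changes by at most $p\delta'N^{-b}\le2^p\delta'N^{-b}$. Count as in §A.3, now allowing singletons:

$$
|\mathcal L_n^{\rm tr}-\mathcal L_n^G|\le\delta'\exp\Big(\frac1N\sum_\mu(e^{4\ell_\mu}-1)\Big)\le\delta'e^{\Lambda/2}.
$$

The mean square error on $\mathcal G$ is therefore at most $e^\Lambda(12\varepsilon^2+2\delta'^2)$. ∎

## C Proof of Proposition 3

Let $v^{(j)}$ be the state after $j$ rounds, and put $Y_j=\big\||v^{(j)}|^2\big\|_{L^2}$. With $W_j=\mathcal F^{i-1-j}(W)$, telescoping gives

$$
L^{(i)}-v_0^\top\mathcal F^i(W)v_0=\sum_{j<i}\Big[v^{(j+1)\top}W_jv^{(j+1)}-v^{(j)\top}\mathcal F(W_j)v^{(j)}\Big].
$$

The last coordinate of the state is always one. Also $\mathcal F(E_0)=E_0$, by Lemma 3 and $E_0U=0$. Each bracket is therefore unchanged when a multiple of $E_0$ is subtracted from $W_j$.

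Each round uses fresh episodes, so Proposition 1(a) applies conditionally on $v^{(j)}$. It bounds the $L^2$ norm of the $j$th bracket by $\vartheta\|W_j\|_\circ Y_j$. The total error is at most $\vartheta\Upsilon\max_{j<i}Y_j$.

Taking $W=I$ gives $Y_i\le\Omega+\frac12\max_{j<i}Y_j$. Since $Y_0\le\Omega$, induction gives $Y_i\le2\Omega$, which proves the claim. For the Gaussian equations, use Proposition 2 with $\pi_0=0$. ∎

## D The Two Hypercube Chains

Write $e=w-w_{TD}$. Let $\hat m_j$ and $\hat M_{jk}$ be the parts of $m_j$ and $M_{jk}$ in the first $N$ coordinates. For both chains, $\bar\Sigma=I$, $A=aI$, and

$$
\Delta=-V^\top v=-a\,e\cdot s+\gamma\,w\cdot(s'-\rho s).
$$

Linear forms in $s$ and in $s'$ have bounded fourth moments, so the Moment Assumption holds after rescaling, with $\kappa=O(1)$. For both chains,

$$
Q_{jk}:=\mathbb E[V^\top M_{jk}V]=d\operatorname{Tr}\hat M_{jk}+\gamma^2(1-\rho^2)(\hat m_j+\hat m_k)\cdot w_{TD}+\sigma^2 .\tag{14}
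$$

**Online.** Since $|U|^2=N$, the trace of (4) gives $\mathcal L_{n+1}=y^2\mathcal L_n+\nu Q_{nn}$, with $\hat m_n=y^ne_0$. This recursion is the same for the two chains and for the Gaussian equations. Its fixed point is the online plateau stated in §5.

**Local chain, two steps per batch.** The pairs $(s_i,s_i')$ are independent, centered and bounded. A bilinear form in them with bounded operator norm has variance $O(N)$, so $\delta=O(N^{-1/2})$. We may therefore use the Gaussian equations.

We have $R_{10}=I$ and $\mathbb E\,V^\top U=aN$. Hence $\Theta_{00}=\Theta_{11}=\eta/B$ and $\Theta_{10}=-x\eta/B$. On the first $N$ coordinates, $R_{20}=yI$ and $R_{21}=I$. Equations (3) and (4) become

$$
\hat m_1=ye_0,\qquad \hat m_2=ge_0,\qquad \hat M_{10}=y\,e_0e_0^\top,\qquad \hat M_{11}=y^2e_0e_0^\top+\nu Q_{00}\frac IN,
$$

$$
\hat M_{22}=g^2e_0e_0^\top+\nu\big[(y-x)^2Q_{00}+2(y-x)Q_{10}+Q_{11}\big]\frac IN .
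$$

Substituting (14) gives

$$
\hat M_{22}=g^2e_0e_0^\top+\Big[(\chi-g^2)|e_0|^2+c_1\,e_0\cdot w_{TD}+\nu\sigma^2\big((1+y-x)^2+\nu d\big)\Big]\frac IN,
$$

where $c_1$ does not depend on $N$.

Under iteration, the mean is multiplied by $g$ and the traceless part of the second moment by $g^2$. The trace is multiplied by $\chi$, with a source that is affine in the mean. If $\chi<1$, then $|g|<1$, and so $\Upsilon$ and $\Omega$ are bounded uniformly in $N$ for bounded $|e_0|$. The trace converges to (5), and Proposition 3 gives the stated error.

**Jump chain, two steps per batch.** Here we use (2) itself. Put $J=V^\top U/N=1-\gamma\,s\cdot s'/N$. Then $K_{10}=-\nu\,\mathbb E[JUV^\top]$, and so $\hat m_2=y^2e_0-\nu\,\mathbb E[Js\Delta]$, with $\Delta$ evaluated at $w_0$. Conditioning on the type of transition,

$$
\mathbb E[Js\Delta\mid\text{kept}]=(1-\gamma)\big(-ae_0+\gamma(1-\rho)w_0\big),
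$$

$$
\mathbb E[Js\Delta\mid\text{resampled}]=-ae_0-\gamma\rho\,w_0-\frac{\gamma^2}Nw_0 .
$$

Averaging with weights $\rho$ and $1-\rho$ gives $\mathbb E[Js\Delta]=-a^2e_0-\zeta w_0$. Thus

$$
\hat m_2=ge_0+\nu\zeta w_0 .
$$

The kernel $K$ vanishes between different rounds, so the predicted mean evolves by iterating this affine map. For small $\eta$ we have $|g+\nu\zeta|<1$, and the iterates converge to (6). Every load is at most $2\eta/\alpha$, so for small $\eta$ Proposition 1(b) applies after rescaling, with $\Xi=0$. ∎
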